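# A Short Proof of Near-Constant Strong Violation for Online CMDPs via a Moving Reference Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit FlexDOME, the primal-dual algorithm of Zuo, Wang and He (2026) for online constrained Markov decision processes (CMDPs). Its main guarantee is $\tilde O(T^{5/6})$ strong regret with $\tilde O(1)$ strong violation for sufficiently large $T$. We prove this guarantee, for the same algorithm and parameters, by adding two inequalities. One describes a step of the algorithm, and the other a step of a deterministic reference path. Their Lagrangian gaps cancel, and the remainder telescopes. It follows that every policy after episode $\log^6T$ is feasible. The proof accounts for the motion of the comparator, which the original analysis omits. We also show that "sufficiently large" must depend on the CMDP itself: over three-action problems with Slater gap $1/2$, the worst-case strong violation is $\Omega(T^{5/6})$.

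## 1 Introduction

A CMDP asks an agent to maximize reward while keeping several expected utilities above given thresholds (Altman, 1999). When the model is learned online, safety in one episode does not repair harm done in another. Strong regret and strong violation reflect this by summing only the positive parts of the per-episode errors (Efroni et al., 2020).

Zuo et al. (2026) equip a regularized primal-dual method with a decaying safety margin and state that its strong violation is polylogarithmic. Their analysis tracks the distance to a regularized saddle point. It unrolls this distance into exponentially weighted terms, estimates each separately, and divides the margin into four parts to cover the errors.

The analysis also has a gap. The recursion behind their Lemma 4.5 bounds the distance from iterate $t+1$ to the saddle point of episode $t$. It is then iterated as if that were the saddle point of episode $t+1$. This leads to the following question:

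> *Is there a short and complete proof of the guarantee that leaves the algorithm and its schedule unchanged?*

We give one. In place of the saddle point we use a reference path that nearly obeys the algorithm's own update equations. Its motion then cancels against the progress of the algorithm. Table 1 lists the other simplifications.

The proof uses two general results from outside reinforcement learning, both applied only to the deterministic path. They are Hoffman's error bound for linear systems and the eventual monotonicity of functions defined from arithmetic and $\exp$. No lemma of Zuo et al. is assumed.

| Step | Zuo et al. (2026) | This paper |
|---|---|---|
| Entropy term in the update | Local norms and exponential moment bounds | Bounded, by a closed form for the policy |
| Estimation error | Sums of bonuses and summation by parts | Squared bonuses, with total $O(\log^2T)$ |
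| Recursion | Three exponentially weighted terms | One telescoping sum |
| Safety margin | Four parts with matched constants | One comparison, $\epsilon_t/\tau_t\to\infty$ |
| Motion of the comparator | Omitted | Cancels |

*Table 1: The two analyses of FlexDOME.*

**Related Work.** The regularized scheme and its policy-dual potential are due to Ding et al. (2023) and Müller et al. (2024), and our Lemma 4.3 refines their one-step estimate. Kitamura et al. (2024) obtain $\tilde O(T^{6/7})$ for both strong metrics. Tran et al. (2026) extend the fixed-parameter analysis to structured CMDPs. In zero-sum games, Cai et al. (2023) treat the drift of regularized equilibria as an additive error.

Several of our tools have earlier sources. Optimistic Bellman residuals are handled as in Shani et al. (2020). Trading an estimation error for a divergence and a squared error is in the spirit of Foster and Krishnamurthy (2021) and Zhao et al. (2025). The reference path draws on perturbation theory for linear programs (Mangasarian and Meyer, 1979; Cominetti and San Martín, 1994). Bolte et al. (2015) use o-minimality to exclude oscillation in stochastic games, as we do for the path.

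## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean. Vector inequalities and $[x]_+=\max\{x,0\}$ are coordinatewise. Constants in $O(\cdot)$ never depend on $t$, $T$ or the observations. Unless stated otherwise, they may depend on the CMDP and the confidence parameter $\delta$. We take $T\ge2$.

**Constrained Markov decision process.** There are $S$ states, $A$ actions, a horizon $H$, a fixed initial state $s_1$ and transition kernels $p_h$. The reward $r$ and the constraint functions $d=(d_1,\dots,d_m)$ map triples $(h,s,a)$ to $[0,1]$. The thresholds are $\alpha\in[0,H]^m$. At each step the agent sees fresh unbiased samples of the reward, constraints and thresholds, drawn from fixed distributions on the same ranges.

**Value and objective functions.** Let $\Pi$ be the set of Markov policies, and let $q^\pi_h(s,a)=\mathbb P_\pi[s_h=s,a_h=a]$. These occupancy measures form a polytope $\mathcal Q$ (Altman, 1999). With inner products taken over $(h,s,a)$, write
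$$
V_v^\pi=\langle q^\pi,v\rangle,\qquad \mathcal H(\pi)=-\langle q^\pi,\log\pi\rangle,\qquad \mathrm{KL}(\sigma\|\pi)=\langle q^\sigma,\log(\sigma/\pi)\rangle .
$$
Then $0\le\mathcal H\le H\log A$, and $\mathrm{KL}$ is the relative entropy between the two trajectory laws. The policy $\pi^\star$ maximizes $V_r^\pi$ subject to $V_d^\pi\ge\alpha$.

**Training protocol.** The agent plays $\pi_t$ in episode $t$. Its strong regret and strong violation are
$$
\mathcal R_T(r)=\sum_{t=1}^T[V_r^{\pi^\star}-V_r^{\pi_t}]_+,\qquad \mathcal R_T(d)=\max_i\sum_{t=1}^T[\alpha_i-V_{d_i}^{\pi_t}]_+ .
$$

**Assumption 2.1.** Some unknown policy $\pi^0$ satisfies $V_d^{\pi^0}\ge\alpha+\Xi\mathbf 1$, where $\Xi>0$.

## 3 FlexDOME

This section recalls the algorithm of Zuo et al. (2026).

### 3.1 The Primal-Dual Scheme

The step size, regularization weight and safety margin are
$$
\eta_t=t^{-5/6},\qquad \tau_t=t^{-1/6},\qquad \epsilon_t=\tfrac{18}{5}\sqrt{H^3C_B}\;t^{-1/6}\log^{1/4}(4SAHt/\delta),
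$$
where $C_B=(1+\frac{8mH}{\Xi})\,4H\sqrt{2SA}\,(H\sqrt S+H+1)+\frac{4mH}{\Xi}\sqrt{2H}$. The value of $C_B$ plays no role below. Multipliers lie in $\mathcal C=[0,4H/\Xi]^m$, and the regularized Lagrangian is
$$
\mathcal L_t(\pi,\lambda)=V_r^\pi+\lambda^\top(V_d^\pi-\alpha-\epsilon_t\mathbf 1)+\tau_t\bigl(\mathcal H(\pi)+\tfrac12\|\lambda\|^2\bigr).
$$

### 3.2 Estimates

Let $N_{t,h}(s,a)$ be the number of visits before episode $t$, or $1$ if there were none. Let $\hat r,\hat d,\hat p$ be the empirical averages, set to zero at unvisited triples. Let $\bar\alpha_t$ be the average of the past threshold samples, with $\bar\alpha_1\in[0,H]^m$ arbitrary. The bonus is $\phi_t=\phi_t^r+\phi_t^p$, where
$$
\phi^r_t=\sqrt{\frac{\log(8SAH(m+1)T/\delta)}{2N_t}},\qquad \phi^p_t=H\sqrt{\frac{2S+2\log(4SAHT/\delta)}{N_t}} .
$$
Our proofs also apply to any larger constant multiples of these bonuses.

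### 3.3 Learning Algorithm

Start from the uniform policy $\pi_1$ and $\lambda_1=0$. In episode $t$, put $\psi_t=-\log\pi_t$ and compute, backwards in $h$,
$$
\begin{aligned}
\hat Q_{v,h}&=\min\{\hat v_h+\phi_{t,h}+\hat p_h\hat V_{v,h+1},\;H-h+1\},\qquad v\in\{r,d_1,\dots,d_m\},\\
\hat Q_{\psi,h}&=\psi_{t,h}+\min\{\phi^p_{t,h}\log A+\hat p_h\hat V_{\psi,h+1},\;(H-h+1)\log A\}.
\end{aligned}
$$
Each $\hat V$ is the $\pi_t$-average of the corresponding $\hat Q$ and vanishes at step $H+1$. Set $\hat Q_t=\hat Q_r+\lambda_t^\top\hat Q_d+\tau_t\hat Q_\psi$. The algorithm plays $\pi_t$ and updates
$$
\pi_{t+1}\propto\pi_t\,e^{\eta_t\hat Q_t},\qquad
\lambda_{t+1}=\mathrm{Proj}_{\mathcal C}\Bigl(\lambda_t-\eta_t\bigl(\hat V_{d,1}(s_1)-\bar\alpha_t-\epsilon_t\mathbf 1+\tau_t\lambda_t\bigr)\Bigr).
$$

The policy has a useful closed form. Write $\hat Q_t=\tau_t\psi_t+B_t$. Truncation gives $0\le B_t\le B:=H(1+4mH/\Xi+\log A)$. Since $\eta_t\tau_t=1/t$, the function $t\log\pi_{t+1}-(t-1)\log\pi_t-t^{1/6}B_t$ does not depend on the action. Summing over episodes gives
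$$
\pi_{t+1}\propto\exp\Bigl(\frac1t\sum_{j\le t}j^{1/6}B_j\Bigr),\qquad \psi_t\le\log A+Bt^{1/6},\qquad 0\le\hat Q_t\le2B+\log A. \tag{1}
$$

## 4 Theoretical Analysis

We state the theorem, present two lemmas, and deduce the theorem from them. Appendices A–C prove the lemmas.

### 4.1 Strong Regret Bounds

**Theorem 4.1 (Strong regret and violation).** *Fix a CMDP satisfying Assumption 2.1 and $\delta\in(0,1)$. There is $T_0$ such that, for every $T\ge T_0$, with probability at least $1-\delta$,*
$$
V_d^{\pi_t}\ge\alpha\quad\text{and}\quad V_r^{\pi^\star}-V_r^{\pi_t}\le\frac{2H}{\Xi}\epsilon_t\qquad\text{for all }\log^6T\le t\le T. \tag{2}
$$
*In particular,*
$$
\mathcal R_T(r)\le H\log^6T+\frac{12H}{5\Xi}\,T\epsilon_T=\tilde O(T^{5/6}),\qquad \mathcal R_T(d)\le H\log^6T=\tilde O(1).
$$

This proves Theorem 4.1 of Zuo et al., whose full statement in their Appendix E.1 is likewise for sufficiently large $T$. Adding the constant $HT_0$ makes both bounds valid for every $T$. Statement (2) is also a last-iterate guarantee for the online algorithm.

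The threshold $T_0$ depends on the CMDP and on $\delta$, and we do not estimate it. The next result shows that neither $T_0$ nor a hidden constant can be taken to depend only on $(S,A,H,m,\Xi,\delta)$.

**Proposition 4.2 (No uniform bound).** *There is an absolute constant $c>0$ with the following property. For each $\delta\in(0,1)$ and all large $T$, some CMDP with $S=H=m=1$, $A=3$ and $\Xi=1/2$ has $\mathcal R_T(d)\ge cT^{5/6}$ with probability at least $1-\delta$.*

Every constant in the original argument depends only on those six parameters, so the motion it omits is not negligible. The proposition is proved in Appendix D and is not used for Theorem 4.1.

### 4.2 Analysis Sketch

For $w=(\sigma,\ell)$ and $z=(\pi,\lambda)$ in $\Pi\times\mathcal C$, define
$$
D(w,z)=\mathrm{KL}(\sigma\|\pi)+\tfrac12\|\ell-\lambda\|^2,\qquad \Gamma_t(w,z)=\mathcal L_t(\sigma,\lambda)-\mathcal L_t(\pi,\ell).
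$$
Let $z_t=(\pi_t,\lambda_t)$. The first lemma moves the iterate and holds the comparator fixed.

**Lemma 4.3 (Step of the algorithm).** *With probability at least $1-\delta$, there are numbers $\zeta_t$ with $\sum_{t\le T}\zeta_t^2=O(\log^2T)$ such that, for all $t\le T$ and all $w\in\Pi\times\mathcal C$,*
$$
\Bigl(1+\frac7{8t}\Bigr)D(w,z_{t+1})\le D(w,z_t)-\eta_t\Gamma_t(w,z_t)+O(t^{-2/3}\zeta_t^2). \tag{3}
$$
*The constants depend only on $(S,A,H,m,\Xi,\delta)$.*

The second lemma moves the comparator and holds the iterate fixed. By (1), the policy weights the reward by about $\frac67t^{1/6}$, whereas the regularized saddle point weights it by $t^{1/6}$. Our reference has this lag built in.

**Lemma 4.4 (Step of the reference).** *There are deterministic pairs $w_t=(\sigma_t,\ell_t)\in\Pi\times\mathcal C$, independent of $T$, such that for all large $t$,*
$$
V_d^{\sigma_t}\ge\alpha+(\epsilon_t-O(\tau_t))\mathbf 1,\qquad V_r^{\pi^\star}-V_r^{\sigma_t}\le\frac H\Xi\epsilon_t+O(\tau_t), \tag{4}
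$$
*and, uniformly over $z=(\pi,\lambda)\in\Pi\times\mathcal C$ with $\pi>0$,*
$$
D(w_t,z)\le\Bigl(1+\frac1{8t}\Bigr)D(w_{t-1},z)+\eta_t\Gamma_t(w_t,z)+O(t^{-4/3}). \tag{5}
$$

### 4.3 Proof of the Main Theorem

**Telescoping.** Put $\Phi_t=D(w_{t-1},z_t)$. Add (3) with $w=w_t$ to (5) with $z=z_t$. The gaps $\Gamma_t$ cancel. Since $(1+\frac1t)^{2/3}(1+\frac1{8t})\le1+\frac7{8t}$, we obtain, from some fixed $t_0$ on,
$$
(t+1)^{2/3}\Phi_{t+1}\le t^{2/3}\Phi_t+O(t^{-2/3}+\zeta_t^2).
$$
By (1), $\Phi_{t_0}=O(1)$. Summing gives $t^{2/3}\Phi_t=O(t^{1/3}+\log^2T)$. Hence, for large $T$,
$$
\Phi_t=O(\tau_t^2)\qquad\text{for all }\log^6T\le t\le T .
$$

**Violation and regret.** By Pinsker's inequality, the reward and constraint values of $\pi_t$ and $\sigma_{t-1}$ differ by at most $H\sqrt{\Phi_t/2}=O(\tau_t)$. Since $\epsilon_{t-1}/\epsilon_t\to1$ and $\epsilon_t/\tau_t\to\infty$, (4) implies (2) once $T$ is large. Each earlier episode costs at most $H$, and $\sum_{t\le T}\epsilon_t\le\frac65T\epsilon_T$. This gives both cumulative bounds. ∎

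## 5 Conclusion

The guarantee for FlexDOME reduces to one telescoping sum when the comparator follows the same dynamics as the algorithm. All errors are then $O(\tau_t)$, and the margin eventually exceeds them. The guarantee holds for every fixed CMDP, but a bound uniform over CMDPs of a given size and Slater gap would require changing the algorithm or its schedule.

## A Preparation Lemmas

The first two lemmas are quoted from the literature.

**Lemma A.1 (Hoffman, 1952).** *For every matrix $M$ there is $C_M$ such that, whenever $\{y:My\le b\}$ is nonempty, every point $x$ lies within distance $C_M\|[Mx-b]_+\|$ of it.*

Call a function *definable* if its graph is described by a finite formula built from real constants, $+$, $\times$, $=$, $<$, $\exp$, logical connectives and quantifiers over $\mathbb R$. Logarithms are definable. So are compositions, derivatives and unique minimizers of definable functions.

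**Lemma A.2 (Wilkie, 1996; van den Dries and Miller, 1996).** *A definable function $\varphi:(a,\infty)\to\mathbb R$ is continuously differentiable and monotone for all large arguments.*

This is the monotonicity theorem for the o-minimal structure $\mathbb R_{\exp}$. Applied to $t\varphi'(t)$, it shows that this function has a limit. L'Hôpital's rule then gives
$$
\lim_{t\to\infty}t\varphi'(t)=\lim_{t\to\infty}\frac{\varphi(t)}{\log t}\in[-\infty,\infty]. \tag{6}
$$

For a real function $f$ of $(h,s,a)$, the soft Bellman recursion (Ziebart, 2010) is $U_{H+1}=0$ and
$$
U_h(s)=\log\sum_ae^{(f_h+p_hU_{h+1})(s,a)},\qquad \sigma^f_h(a|s)=e^{(f_h+p_hU_{h+1})(s,a)-U_h(s)} .
$$
Write $U(f)=U_1(s_1)$.

**Lemma A.3 (Softmax policies).**

*(a) The policy $\sigma^f$ maximizes $V_f^\pi+\mathcal H(\pi)$. The function $U$ is smooth and convex, with $\nabla U(f)=q^{\sigma^f}$.*

*(b) If $\sigma^{\tilde f}\le\rho^{1/H}\sigma^f$ entrywise, then for every $\pi>0$,*
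$$
\mathrm{KL}(\sigma^{\tilde f}\|\pi)\le\rho\,\mathrm{KL}(\sigma^f\|\pi)+\langle q^{\sigma^{\tilde f}}-q^\pi,\tilde f-f\rangle .
$$

*Proof.* Telescoping over $h$ gives, for every $\pi$,
$$
\langle q^\pi,\log\sigma^f\rangle=V_f^\pi-U(f). \tag{7}
$$
Thus $V_f^\pi+\mathcal H(\pi)=U(f)-\mathrm{KL}(\pi\|\sigma^f)$. So the smooth function $U$ is a maximum of affine functions, attained at $\sigma^f$. This proves (a).

For (b), let $P,\tilde P,W$ be the trajectory laws of $\sigma^f,\sigma^{\tilde f},\pi$. They have a common support, on which $u=\tilde P/P\le\rho$. Summing over that support,
$$
\mathrm{KL}(\sigma^{\tilde f}\|\pi)=\sum u\Bigl(P\log\frac PW-P+W\Bigr)+\sum\tilde P\log u-\sum W(u-1).
$$
The bracket is nonnegative and sums to $\mathrm{KL}(\sigma^f\|\pi)$. The last two terms together are at most $\sum(\tilde P-W)\log u$, which equals the stated inner product by (7). ∎

## B Properties of the Model and Proof of Lemma 4.3

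Constants in this section depend only on $(S,A,H,m,\Xi,\delta)$.

**Success event.** Each of the following holds for all $t\le T$ with probability at least $1-\delta/4$:
$$
|\hat v-v|\le\phi_t^r\quad(v=r,d_1,\dots,d_m),\qquad H\|\hat p-p\|_1\le\phi_t^p,\qquad \|\bar\alpha_t-\alpha\|^2=O\Bigl(\frac{\log T}t\Bigr).
$$
This is Hoeffding's inequality with a union bound over coordinates and sample sizes. For the transitions, the union also runs over the $2^S$ sets of next states.

Next let $X_t=\frac1H\sum_h1/N_{t,h}(s_h^t,a_h^t)\in[0,1]$, evaluated along the trajectory of episode $t$. Its conditional mean is $\bar X_t=\frac1H\langle q^{\pi_t},1/N_t\rangle$, and harmonic sums give $\sum_{t\le T}X_t\le SA(2+\log T)$. Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{j\le t}(\bar X_j/2-X_j)$ is a supermartingale. Markov's inequality gives $\sum_t\bar X_t\le2\sum_tX_t+2\log(4/\delta)$ with probability at least $1-\delta/4$.

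We work on the intersection of these four events. There the numbers
$$
\zeta_t^2=\frac1t+\langle q^{\pi_t},\phi_t^2\rangle+\|\bar\alpha_t-\alpha\|^2
$$
sum to $O(\log^2T)$.

**Estimation error.** For $v\in\{r,d_1,\dots,d_m\}$, the Bellman residual is
$$
e_{v,h}:=\hat Q_{v,h}-v_h-p_h\hat V_{v,h+1}
=\min\bigl\{\hat v_h-v_h+\phi_{t,h}+(\hat p_h-p_h)\hat V_{v,h+1},\;H-h+1-v_h-p_h\hat V_{v,h+1}\bigr\}.
$$
It lies in $[0,2\phi_{t,h}]$, since $0\le\hat V_{v,h+1}\le H-h$. Likewise $0\le e_\psi\le2\phi^p_t\log A$, since $0\le\hat V_{\psi,h+1}\le(H-h+1)\log A$. So $e_t=e_r+\lambda_t^\top e_d+\tau_te_\psi$ satisfies $0\le e_t\le O(\phi_t)$.

Telescoping over $h$ gives, for every policy $\sigma$,
$$
\langle q^\sigma,\hat Q_t-\hat V_t\rangle=\langle q^\sigma-q^{\pi_t},\,r+\lambda_t^\top d+\tau_t\psi_t+e_t\rangle, \tag{8}
$$
$$
0\le\hat V_{d,1}(s_1)-V_d^{\pi_t}=\langle q^{\pi_t},e_d\rangle=O(\zeta_t). \tag{9}
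$$
Taylor's theorem in $x$ gives $[y-x]_+^2\le2y\,(x\log\frac xy-x+y)$. Apply this with $x=q_h^\sigma(s,a)$ and $y=q_h^{\pi_t}(s,a)$. For each $h$, the brackets sum to the relative entropy of two marginals of the trajectory laws, which is at most $\mathrm{KL}(\sigma\|\pi_t)$. Since $e_t\ge0$, Cauchy–Schwarz yields
$$
\langle q^{\pi_t}-q^\sigma,e_t\rangle\le\sqrt{2\langle q^{\pi_t},e_t^2\rangle}\,\sqrt{H\,\mathrm{KL}(\sigma\|\pi_t)}=O\bigl(\zeta_t\sqrt{\mathrm{KL}(\sigma\|\pi_t)}\bigr). \tag{10}
$$

**Bounding the policy term.** Fix $w=(\sigma,\ell)$. By (1), $\hat Q_t$ is bounded, so $\log(\pi_{t+1}/\pi_t)=\eta_t(\hat Q_t-\hat V_t)+O(\eta_t^2)$. Also
$$
\langle q^\sigma-q^{\pi_t},\psi_t\rangle=\mathrm{KL}(\sigma\|\pi_t)+\mathcal H(\sigma)-\mathcal H(\pi_t).
$$
Together with (8) and (10), this gives
$$
\mathrm{KL}(\sigma\|\pi_{t+1})\le\Bigl(1-\frac1t\Bigr)\mathrm{KL}(\sigma\|\pi_t)-\eta_t\bigl[\mathcal L_t(\sigma,\lambda_t)-\mathcal L_t(z_t)\bigr]+O\bigl(\eta_t^2+\eta_t\zeta_t\sqrt{D(w,z_t)}\bigr).
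$$

**Bounding the dual term.** By (9), the dual update uses the bounded vector $\nabla_\lambda\mathcal L_t(z_t)+O(\zeta_t)$. Projection is nonexpansive, and $\mathcal L_t$ is quadratic in $\lambda$ with Hessian $\tau_tI$. Hence
$$
\tfrac12\|\ell-\lambda_{t+1}\|^2\le\Bigl(1-\frac1t\Bigr)\tfrac12\|\ell-\lambda_t\|^2-\eta_t\bigl[\mathcal L_t(z_t)-\mathcal L_t(\pi_t,\ell)\bigr]+O\bigl(\eta_t^2+\eta_t\zeta_t\sqrt{D(w,z_t)}\bigr).
$$

**Combining the terms.** Add the two bounds. Using $C\eta_t\zeta_t\sqrt D\le\frac{D}{8t}+2C^2t^{-2/3}\zeta_t^2$ and $\eta_t^2\le t^{-2/3}\zeta_t^2$, we get
$$
D(w,z_{t+1})+\frac7{8t}D(w,z_t)\le D(w,z_t)-\eta_t\Gamma_t(w,z_t)+O(t^{-2/3}\zeta_t^2).
$$
Both $\log\pi_t$ and $\lambda_t$ move by $O(\eta_t)$ in one step. Replacing $D(w,z_t)$ by $D(w,z_{t+1})$ on the left therefore costs $O(\eta_t/t)=O(\eta_t^2)$. This proves (3). ∎

## C The Reference Path and Proof of Lemma 4.4

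Throughout this section, $t$ is a large real number.

**The limiting multiplier.** The dual function $g(\lambda)=\max_\pi\{V_r^\pi+\lambda^\top(V_d^\pi-\alpha)\}$ is convex and piecewise linear on $\mathbb R_+^m$. It satisfies $g(0)\le H$ and $g(\lambda)\ge\Xi\mathbf 1^\top\lambda$. Among its minimizers, keep those with the largest $\mathbf 1^\top\lambda$, and let $\lambda^\star$ be the one of least norm. Then $\mathbf 1^\top\lambda^\star\le H/\Xi$, and $\lambda^\star$ minimizes $(g(\lambda),-\mathbf 1^\top\lambda,\lambda^{\star\top}\lambda)$ lexicographically. Put
$$
r^\star=r+\lambda^{\star\top}d,\quad v^\star=\max_\pi V^\pi_{r^\star},\quad c_t=\alpha+\epsilon_t\mathbf 1-\tau_t\lambda^\star,\quad K=\{x\ge0:\lambda^{\star\top}x=0\}.
$$

The CMDP with thresholds $c_t$ has dual function $g(\lambda)-\epsilon_t\mathbf 1^\top\lambda+\tau_t\lambda^{\star\top}\lambda$. For $\epsilon_t<\Xi$ this is bounded below, so it is minimized at one of the finitely many vertices of the epigraph of $g$. As $\epsilon_t\to0$ and $\tau_t/\epsilon_t\to0$, the point $\lambda^\star$ eventually does at least as well as each vertex. By linear programming duality and complementary slackness, the system
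$$
q\in\mathcal Q,\qquad\langle q,r^\star\rangle=v^\star,\qquad\langle q,d\rangle-c_t\in K \tag{11}
$$
then has a solution.

**The reference policy.** The dual cone of $K$ is $K^*=\{\mu:\mu_i\ge0\text{ whenever }\lambda^\star_i=0\}$. Let $\mu_t$ be the unique minimizer over $K^*$ of the strongly convex function
$$
U\bigl(\tfrac67t^{1/6}r^\star+\mu^\top d\bigr)-\mu^\top c_t+\tfrac5{12}\tau_t^2\|\mu\|^2 .
$$
Set $f_t=\frac67t^{1/6}r^\star+\mu_t^\top d$ and $\sigma_t=\sigma^{f_t}$. The coefficients $\frac67$ and $\frac5{12}$ are chosen to produce (15) and (16) below. By Lemma A.3(a), the optimality conditions are
$$
x_t:=V_d^{\sigma_t}-c_t+\tfrac56\tau_t^2\mu_t\in K,\qquad\mu_t^\top x_t=0. \tag{12}
$$

**Proof of (4).** Let $\Delta_t=v^\star-V_{r^\star}^{\sigma_t}\ge0$. By (12), $q^{\sigma_t}$ violates (11) by $O(\Delta_t+\tau_t^2\|\mu_t\|)$. Only the right-hand side of that linear system depends on $t$. So Lemma A.1 gives a solution $q^{\bar\pi}$ within distance $O(\Delta_t+\tau_t^2\|\mu_t\|)$ of $q^{\sigma_t}$.

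The entropy is a sum of terms $\pm u\log u$, where $u$ is a coordinate or a state marginal of the occupancy measure. Integrating $|1+\log u|\le1+\log t+[\log\frac1{tu}]_+$ gives
$$
|u\log u-u'\log u'|\le(1+\log t)|u-u'|+1/t\qquad(u,u'\in[0,1]).
$$
Using (11) and (12), then Lemma A.3(a), then this estimate, we obtain
$$
\tfrac67t^{1/6}\Delta_t+\tfrac56\tau_t^2\|\mu_t\|^2\le V_{f_t}^{\bar\pi}-V_{f_t}^{\sigma_t}\le\mathcal H(\sigma_t)-\mathcal H(\bar\pi)\le O\bigl((\Delta_t+\tau_t^2\|\mu_t\|)\log t+1/t\bigr).
$$
For large $t$, the left side absorbs the term in $\Delta_t$ on the right. The entropy difference is also at most $H\log A$. Therefore
$$
\|\mu_t\|=O(\log t),\qquad\Delta_t=O(\tau_t). \tag{13}
$$
Now (12) gives $V_d^{\sigma_t}=\alpha+\epsilon_t\mathbf 1+x_t+O(\tau_t)$, which proves the first part of (4). Since $v^\star\ge V_r^{\pi^\star}+\lambda^{\star\top}\alpha$ and $\lambda^{\star\top}x_t=0$,
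$$
V_r^{\sigma_t}=v^\star-\Delta_t-\lambda^{\star\top}V_d^{\sigma_t}\ge V_r^{\pi^\star}-\epsilon_t\mathbf 1^\top\lambda^\star-O(\tau_t).
$$
This proves the second part.

**Regularity.** The coordinates of $\mu_t$ and $\sigma_t$ are definable functions of $t$. We apply (6) four times.

- To $\mu_{t,i}=O(\log t)$: it gives $t\mu_t'=O(1)$.
- To the bounded function $t\mu'_{t,i}$: it gives $t^2\mu_t''=O(1)$.
- To $\log\sigma_{t,h}(a|s)\le0$: the derivative is at most $o(1/t)$, so $\sigma_t\le(1+\frac1{8t})^{1/H}\sigma_{t-1}$.
- To $t\mu_{t,i}\ge0$, when $\lambda_i^\star=0$: it gives $(t\mu_{t,i})'\ge-1/t$.

**The reference multiplier.** Define $\ell_t=[\lambda^\star+\tau_t(t\mu_t)']_+$. The vector in brackets tends to $\lambda^\star$, so $\ell_t\in\mathcal C$. The last item above then gives
$$
\ell_t=\lambda^\star+\tau_t(\mu_t+t\mu_t')+O(\tau_t/t). \tag{14}
$$
Moreover $\ell_t^\top x_t=0$. Indeed, if $x_{t,i}>0$, then $\lambda_i^\star=\mu_{t,i}=0$ by (12). The nonnegative function $\mu_{\cdot,i}$ thus has a minimum at $t$, so $\mu'_{t,i}=0$ and $\ell_{t,i}=0$.

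The pair $w_t=(\sigma_t,\ell_t)$ nearly obeys the noiseless updates of the algorithm:
$$
f_t-f_{t-1}=\eta_t(r+\ell_t^\top d)-f_t/t+O(t^{-11/6}), \tag{15}
$$
$$
\ell_t-\ell_{t-1}=-\eta_t\bigl(\nabla_\lambda\mathcal L_t(w_t)-x_t\bigr)+O(\tau_t/t). \tag{16}
$$
Equation (15) follows from (14), because $(tf_t)'=t^{1/6}r^\star+((t\mu_t)')^\top d$ and $f_t''=O(t^{-11/6})$.

For (16), the derivative of $\tau_t(\mu_t+t\mu_t')$ equals $-\tau_t\mu_t/(6t)+O(\tau_t/t)$ throughout $[t-1,t]$. By (14), so does $\ell_t-\ell_{t-1}$. On the other side, (12) and (14) give
$$
\nabla_\lambda\mathcal L_t(w_t)-x_t=\tau_t(\ell_t-\lambda^\star)-\tfrac56\tau_t^2\mu_t=\tfrac16\tau_t^2\mu_t+O(\tau_t^2).
$$
Multiplying by $-\eta_t$ gives the same expression.

**Proof of (5).** Apply Lemma A.3(b) with $\rho=1+\frac1{8t}$ and substitute (15). Lemma A.3(a) gives $\langle q^\pi-q^{\sigma_t},f_t\rangle\le\mathcal H(\sigma_t)-\mathcal H(\pi)$, so
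$$
\mathrm{KL}(\sigma_t\|\pi)\le\Bigl(1+\frac1{8t}\Bigr)\mathrm{KL}(\sigma_{t-1}\|\pi)+\eta_t\bigl[\mathcal L_t(w_t)-\mathcal L_t(\pi,\ell_t)\bigr]+O(t^{-11/6}).
$$
By (16) and $(\ell_t-\lambda)^\top x_t=-\lambda^\top x_t\le0$,
$$
\begin{aligned}
\tfrac12\|\ell_t-\lambda\|^2-\tfrac12\|\ell_{t-1}-\lambda\|^2
&\le(\ell_t-\lambda)^\top(\ell_t-\ell_{t-1})\\
&\le\eta_t\bigl[\mathcal L_t(\sigma_t,\lambda)-\mathcal L_t(w_t)\bigr]-\frac{\|\ell_t-\lambda\|^2}{2t}+O\Bigl(\frac{\tau_t}t\Bigr)\|\ell_t-\lambda\| .
\end{aligned}
$$
The last two terms sum to at most $O(\tau_t^2/t)=O(t^{-4/3})$. Adding the two bounds proves (5). ∎

## D Dependence on the Instance: Proof of Proposition 4.2

The idea is to make the best action for the tightened problem change late in the run.

Let $n=\lfloor T/10^5\rfloor$, $\gamma=\epsilon_n$, $\theta=\tau_T\sqrt{\log T}$ and $\beta=10^{-3}$. Then $\gamma=\Theta(\tau_T\log^{1/4}T)$, so $\tau_T=o(\gamma)$ and $\gamma=o(\theta)$. Take actions $0,1,2$ with noiseless observations and
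$$
r=\bigl(0,\ \tfrac12,\ \tfrac12+\beta\theta\bigr),\qquad d=\bigl(1,\ \tfrac12+\gamma,\ \tfrac12+\gamma-\theta\bigr),\qquad\alpha=\tfrac12 .
$$
Here $\Xi=1/2$, $\mathcal C=[0,8]$, and $\epsilon_t$ is decreasing. We work on the success event of Appendix B. All constants below depend only on $\delta$.

For $w=(a,\ell)$ with $a$ a single action,
$$
\Gamma_t(w,z_t)=(r+\ell d)(a)-V^{\pi_t}_{r+\ell d}+(\lambda_t-\ell)(d(a)-\alpha-\epsilon_t)+O(\tau_t).
$$
Multiplying (3) by $t^{2/3}$ and summing gives
$$
\sum_{t=j}^k\tau_t\Gamma_t(w,z_t)\le j^{2/3}D(w,z_j)+O(\log^2T). \tag{17}
$$
Since $H=1$, we have $B_j=r+\lambda_jd+e_j$ with $0\le e_j\le O(\min\{1,\phi_j\})$. Writing $E_t(a)=\sum_{j\le t}j^{1/6}e_j(a)$, equation (1) gives
$$
t\log\frac{\pi_{t+1}(2)}{\pi_{t+1}(1)}=\theta\sum_{j\le t}j^{1/6}(\beta-\lambda_j)+E_t(2)-E_t(1). \tag{18}
$$

**The bonuses are negligible.** For $w=(1,0)$ we have $\Gamma_t\ge\frac12\pi_t(0)-O(\tau_t\sqrt{\log T})$. By (17),
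$$
\sum_{t\le k}\pi_t(0)=O(k^{5/6}\log^2T)\qquad(k\le T). \tag{19}
$$
Bonuses are nonincreasing, so $\phi_k(a)^2\sum_{t\le k}\pi_t(a)\le\sum_t\zeta_t^2=O(\log^2T)$. By (19), some $b\in\{1,2\}$ has $\sum_{t\le\sqrt T}\pi_t(b)\ge\sqrt T/3$. Hence $\phi_t(b)=O(T^{-1/4}\log T)$ for $t\ge\sqrt T$.

It follows that $E_t(b)=O(t)$ for $T^{2/3}/2\le t\le T^{2/3}$. In that range, (18) shows that the other action in $\{1,2\}$ has probability $\Omega(\pi_{t+1}(b))$. By (19), it accumulates total probability $\Omega(T^{2/3})$. Both bonuses are therefore $O(T^{-1/4}\log T)$ after episode $T^{2/3}+1$, and $E_T(1),E_T(2)=O(T)$. This is negligible next to $\theta n^{7/6}=\Theta(T\sqrt{\log T})$.

**Action 2 falls behind.** Action 1 maximizes $r+d$, so (17) with $w=(1,1)$ gives
$$
\sum_{t\le n}\tau_t(\epsilon_t-\gamma)(1-\lambda_t)\le O(n^{2/3}).
$$
Let $\kappa=\gamma/\tau_n$, which tends to infinity. The weights $\tau_t(\epsilon_t-\gamma)$ lie in $[0,\kappa t^{-1/3}]$ and sum to $(\frac32-\frac65+o(1))\kappa n^{2/3}$. Thus $\sum_{t\le n}t^{-1/3}\lambda_t\ge0.29\,n^{2/3}$. The terms with $t\le n/1000$ contribute at most $0.12\,n^{2/3}$, so
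$$
\sum_{t\le n}t^{1/6}\lambda_t\ge0.005\,n^{7/6}.
$$
As $\beta(3n)^{7/6}<0.004\,n^{7/6}$, equation (18) gives $\pi_t(2)\le e^{-\Omega(\sqrt{\log T})}$ for $2n\le t\le3n$.

**Action 2 returns when the multiplier is zero.** Let $k\ge2n$ be the first episode with $\pi_k(2)>\gamma/(20\theta)$, or $k=T$ if there is none. Then $k>3n$. For $2n\le t<k$ we have $\epsilon_t\le0.9\gamma$ and $V_d^{\pi_t}\ge\alpha+0.95\gamma$. By (9), $\lambda_{t+1}\le[\lambda_t-\eta_t\gamma/20]_+$. Since $\gamma\sum_{2n\le t<3n}\eta_t\to\infty$, we get $\lambda_t=0$ for $3n\le t\le k$.

Suppose $k>T/2$. For $T/10\le t\le T/3$, the sum in (18) is then at least
$$
\tfrac67\beta(10^4n)^{7/6}-8(3n)^{7/6}\ge n^{7/6},
$$
so $\pi_{t+1}(2)\ge\pi_{t+1}(1)$. By (19), one of these episodes has $\pi_{t+1}(2)\ge1/4$, contrary to the definition of $k$. Hence $k\le T/2$.

**The constraint is violated.** Suppose $\mathcal R_T(d)\le\beta n^{5/6}/4$, and consider the episodes $k\le t\le k+T\log^{-1/3}T$. By (9),
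$$
\lambda_{t+1}\le\lambda_t+\eta_n\bigl(\gamma+[\alpha-V_d^{\pi_t}]_+\bigr).
$$
Starting from $\lambda_k=0$, this keeps $\lambda_t\le O(\log^{-1/12}T)+\beta/4\le\beta/2$.

Action 2 maximizes $r+\beta d$. For $w=(2,\beta)$ we therefore have $\Gamma_t\ge\frac\beta2(\theta-\gamma)-O(\tau_T)=\Omega(\theta)$ in these episodes. Over this window, the left side of (17) is $\Omega(T^{2/3}\log^{1/6}T)$. The right side is $O(T^{2/3}\log\log T)$, because $D(w,z_k)\le\log(20\theta/\gamma)+1$. This is impossible for large $T$. Hence $\mathcal R_T(d)>\beta n^{5/6}/4\ge cT^{5/6}$. ∎
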